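# Distributed Continuous-Time Optimization With Drifting Clocks: Worst-Case Cost, Critical Gain Decay, and Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns the sign-based distributed gradient algorithm of Lin, Ren and Farrell, in which each agent reads a vanishing gain $g(q_i)$ from a private clock $q_i$. In that algorithm the clock rates coincide after consensus. Here they may vary arbitrarily in $[1,\kappa]$. We study the worst-case ratio of the upper limit of the team cost to the optimal cost, for nonnegative, coercive, differentiable convex objectives on $\mathbb R^m$, connected undirected graphs, and nonintegrable gains with $-qg'(q)/g(q)\to\beta$. First, if $qg(q)\to\infty$, the ratio is exactly $\kappa^\beta$ in every dimension. For quadratic objectives it is exactly $\chi(\kappa^\beta)$, where $\chi(K)=(K+1)^2/(4K)$. Second, if $qg(q)$ is bounded, as for $g(q)=1/q$, the ratio for quadratic objectives is exactly $\chi(\kappa)^m$. Third, for such gains and general convex objectives, the ratio lies between $\kappa^m$ and $\kappa^{10m}$, and is at least $c_m\kappa^{2m-1}$ with $c_m>0$. No upper bound involves the number of agents, the graph or the conditioning. The exact exponent in the third case remains open for $m\ge2$.**

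***Index Terms*—Clock drift, consensus, distributed optimization, nonuniform gradient gains, worst-case analysis.**

## I. Introduction

Distributed gradient methods with vanishing gains usually give all agents the same gain at each instant, which presupposes a shared clock. Lin, Ren and Farrell [1] replaced it by private clocks $\dot q_i=\arctan(e^{\|x_i\|})$, with gains $q_i^{-1/2}$ and a sign-based consensus term. Article [2] carried these clocks over to linear consensus terms and balanced directed graphs. Both proofs use the fact that agents at the same position tick at the same rate, so that the ratios of their gains tend to one. Article [3] admits uncoordinated step sizes by exchanging gradient estimates. Without such a correction, unequal gains reweight the objective. Article [4] studied this effect for fixed weights, and article [5] showed that, in a scalar problem with time-varying weights, the agents approach the set of minimizers of the admissible weighted sums.

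Remark 2 of [1] describes the purpose of the clock law as keeping each rate between two positive constants. What does this property guarantee by itself? If the agents measure position from different origins, or if their hardware runs at different speeds, the rates stay bounded but need not agree. One might expect that the agents still follow a minimizer of some weighted sum, and so lose at most the ratio of their gains. This is true for the gain $q^{-1/2}$ of [1]. It fails for the textbook gain $1/q$, under which drifting clocks can make the loss compound across dimensions.

In this paper, the *price of drift* is the worst-case ratio of the upper limit of the team cost to the optimal cost. Under Assumptions 1–3 below, with clock rates in $[1,\kappa]$, it is as follows.

| Gain | Quadratic objectives | General convex objectives |
|---|---|---|
| $qg(q)\to\infty$, e.g. $q^{-\beta}$ with $0<\beta<1$ | exactly $\chi(\kappa^\beta)$ | exactly $\kappa^\beta$ |
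| $qg(q)$ bounded, e.g. $1/q$ | exactly $\chi(\kappa)^m$ | between $\kappa^m$ and $\kappa^{10m}$ |

The upper bounds in the second row hold for arbitrary time-varying weights with ratio at most $\kappa$. For quadratic objectives, each distinct eigenvalue of the Hessian costs at most one factor $\chi(\kappa)$. For general convex objectives it is not evident that the price is finite, and the proof rests on a reflection argument. The quadratic pattern of one factor per dimension also fails there: for large $\kappa$, nearly two factors of $\kappa$ per dimension can occur.

The closest earlier work concerns the last iterate of the subgradient method. Comparing the state with its own earlier values is an idea from [7], refined in [8]. Beretta, Cesari, Colomboni and Paudice [9] showed that the worst-case last-iterate error grows linearly with the dimension until it reaches its dimension-free level. The exponent in $\kappa^{10m}$ is a multiplicative counterpart of that phenomenon, and no priority is claimed for the general plan of bounding a rise in cost by a rank estimate. The error in [9] comes from the step size, whereas the loss studied here persists in continuous time with vanishing gains. To our knowledge, the second row of the table and the transition between the rows are new.

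## II. Notation and Preliminaries

The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The function $\operatorname{sgn}$ acts componentwise, and $a_+=\max\{a,0\}$. The neighbors of agent $i$ in the graph $\mathcal G(t)$ form the set $N_i(t)$. For $K\ge1$, let

$$\eta=\frac{K-1}{K+1},\qquad \chi(K)=\frac{(K+1)^2}{4K}=\frac1{1-\eta^2}.$$

The number $\chi(K)$ is the classical Kantorovich constant.

*Lemma 1:* The following statements hold.

(a) A differentiable convex function on $\mathbb R^m$ whose set of minimizers is nonempty and bounded is coercive [1, Lemma 4].

(b) Any $N$ unit vectors $\nu_k\in\mathbb R^m$ satisfy $N^2\le m\sum_{j,k}\langle\nu_j,\nu_k\rangle^2$ (see, e.g., [10]).

(c) If $G_t$ is convex, $\dot x=-\nabla G_t(x)+e$ and $\dot{\hat x}=-\nabla G_t(\hat x)+\hat e$, then $\frac{\mathrm d}{\mathrm dt}\|x-\hat x\|\le\|e-\hat e\|$ almost everywhere.

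Statement (b) is the Cauchy–Schwarz inequality for the at most $m$ nonzero eigenvalues of the Gram matrix. Statement (c) follows from the monotonicity of $\nabla G_t$.

## III. Distributed Optimization With Subcritical Gains

Consider $n$ agents with states $x_i\in\mathbb R^m$ and absolutely continuous clocks $q_i$, governed by

$$\dot x_i=\sum_{j\in N_i(t)}\operatorname{sgn}(x_j-x_i)-g(q_i)\nabla f_i(x_i),\qquad 1\le\dot q_i\le\kappa,\quad q_i(0)>0. \tag{1}$$

The rates $\dot q_i$ are otherwise arbitrary and may depend on the states. Solutions are taken in the sense of Filippov [11]. Thus, for almost every $t$, each sign term is a vector $\sigma_{ij}=-\sigma_{ji}$ with $\langle\sigma_{ij},x_j-x_i\rangle=\|x_j-x_i\|_1$. After rescaling the clocks, algorithm (19) of [1] is of this form with $\kappa=2$ and $g(q)\propto q^{-1/2}$.

*Assumption 1:* Each $f_i$ is nonnegative, convex and differentiable, and its set of minimizers is nonempty and bounded.

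*Assumption 2:* The graph $\mathcal G(t)$ is piecewise constant, undirected and connected for all $t$.

*Assumption 3:* The gain $g:(0,\infty)\to(0,\infty)$ is continuously differentiable and $\int_1^\infty g=\infty$. As $q\to\infty$, $g(q)\to0$ and $-qg'(q)/g(q)\to\beta$.

Assumption 3 forces $0\le\beta\le1$. Integrating $g'/g$ gives

$$g(uq)/g(q)\to u^{-\beta}\qquad(q\to\infty), \tag{2}$$

uniformly for $u$ in compact subsets of $(0,\infty)$. Call $g$ *subcritical* if $qg(q)\to\infty$, and *critical* if $qg(q)$ is bounded on $[1,\infty)$. Every gain with $\beta<1$ is subcritical, so a critical gain has $\beta=1$.

Write $F=\sum_if_i$ and $F^*=\min F$. For fixed $m$, $g$ and $\kappa$, let $\rho_{\rm c}$ be the least constant such that

$$\limsup_{t\to\infty}F(x_i(t))\le\rho_{\rm c}F^*$$

for all $n$, all objectives and graphs satisfying Assumptions 1 and 2, all clocks and all initial states. Define $\rho_{\rm q}$ in the same way for quadratic objectives $f_i(s)=\|A_is-b_i\|^2$.

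*Remark 1:* Nonnegativity is only a normalization. Subtracting $\min f_i$ from each $f_i$ turns the bound into $\limsup F(x_i(t))-F^*\le(\rho_{\rm c}-1)(F^*-\sum_j\min f_j)$.

### A. Finite-Time Consensus

The first step adapts the consensus argument of [1]. It reduces (1) to the weighted flow

$$\frac{\mathrm dx}{\mathrm d\tau}=-\sum_{i=1}^nw_i(\tau)\nabla f_i(x),\qquad 1\le w_i(\tau)\le K. \tag{3}$$

*Lemma 2:* Under Assumptions 1–3, the states are bounded. There is a time $T$, independent of the clock rates, after which all agents share a state $x(t)$ satisfying

$$\dot x=-\frac1n\sum_ig(q_i)\nabla f_i(x). \tag{4}$$

For every $K>\kappa^\beta$, a tail of this trajectory solves (3) on $[0,\infty)$ after a change of time.

*Proof:* Let $D=\max_{i,j}\|x_i-x_j\|$. By connectivity, every $c\in\mathbb R^m$ satisfies

$$\sum_i\Big\langle x_i-c,\sum_{j\in N_i}\sigma_{ij}\Big\rangle=-\sum_{\text{edges }\{i,j\}}\|x_i-x_j\|_1\le-D.$$

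Taking $c=0$ and using convexity gives

$$\frac{\mathrm d}{\mathrm dt}\frac12\sum_i\|x_i\|^2\le-D+\sum_ig(q_i)[f_i(0)-f_i(x_i)].$$

Let $\bar g$ bound $g$ on $[\min_iq_i(0),\infty)$. Choose $R$ such that $f_i(s)\ge f_i(0)$ for all $i$ whenever $\|s\|\ge R$. The right side is nonpositive if all $\|x_i\|\ge R$, and also if $D\ge\bar gF(0)$. In the remaining case, all $\|x_i\|\le R+\bar gF(0)$. Hence the states are bounded, uniformly over the rates.

Since $q_i(t)\ge t$, we have $\sum_ig(q_i)\|\nabla f_i(x_i)\|\le1/2$ after a time independent of the rates. Let $\bar x$ be the mean state and $V=\sum_i\|x_i-\bar x\|^2$. Taking $c=\bar x$ and using $\|x_i-\bar x\|\le D$ then gives $\dot V\le-D\le-\sqrt{V/n}$. So $V$ reaches zero in bounded time and stays there. Averaging (1) yields (4).

Finally, let $\mathrm d\tau=n^{-1}\min_ig(q_i)\,\mathrm dt$. Since $t\le q_i(t)\le\kappa t+q_i(0)$, relation (2) shows that $\tau\to\infty$ and that the ratios of the gains are eventually at most $K$. ■

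### B. The Exact Price for Subcritical Gains

For quadratic objectives, stack the $A_i$ into $A$ and the $b_i$ into $b$. With $r=Ax-b$, we have $F(x)=\|r\|^2$. Weights in $[1,K]$ act on $r$ through a diagonal matrix $\frac{K+1}2(I+\eta\Delta)$ with $\|\Delta\|\le1$, so

$$\sum_iw_i\nabla f_i(x)=(K+1)A^T(r+\eta\Delta r). \tag{5}$$

*Theorem 1:* Under Assumptions 1–3, if $g$ is subcritical, then $\rho_{\rm c}=\kappa^\beta$ and $\rho_{\rm q}=\chi(\kappa^\beta)$ in every dimension.

*Proof:* Let $K=\kappa^\beta$, $v_i(t)=g(q_i(t))/g(t)$ and $G_t=\sum_iv_i(t)f_i$. For large $t$, the $v_i$ lie between two positive constants, and Assumption 3 gives $\dot v_i=O(1/t)$. Some ball, of diameter $R$, therefore contains the trajectory and the minimizers of all these $G_t$.

Let $E(t)=G_t(x(t))-\min G_t$. By convexity, $\|\nabla G_t(x)\|\ge E/R$. Hence, for some constant $C$ and almost every large $t$,

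$$\dot E\le-\frac{g(t)}{nR^2}E^2+\frac Ct=-g(t)\Big[\frac{E^2}{nR^2}-\frac C{tg(t)}\Big].$$

Since $tg(t)\to\infty$ and $g$ is not integrable, $E\to0$. By (2), every limit point $\bar x$ of $x(t)$ thus minimizes some sum $\sum_iw_if_i$ with $1\le w_i\le K$.

If $x^*$ minimizes $F$, then

$$F(\bar x)\le\sum_iw_if_i(\bar x)\le\sum_iw_if_i(x^*)\le KF^*.$$

In the quadratic case, let $\Pi$ be the orthogonal projection onto the range of $A$. At $\bar x$, (5) gives $\Pi r=-\eta\Pi\Delta r$. So $F(\bar x)-F^*=\|\Pi r\|^2\le\eta^2F(\bar x)$, that is, $F(\bar x)\le\chi(K)F^*$.

For the lower bounds, assume $K>1$, since otherwise there is nothing to prove. Take two agents with $\dot q_1=\kappa$ and $\dot q_2=1$. By the above, every limit point minimizes $f_1+Kf_2$.

The pair $f_1=Ks^2$, $f_2=(s-1)^2$ has $F^*=K/(K+1)$ and limiting cost $(K+1)/4$. The ratio is $\chi(K)$.

The pair $f_1=\sqrt{s^2+\varepsilon^2}$, $f_2=\theta\sqrt{(s-1)^2+\varepsilon^2}$, with $1/K<\theta<1$, has a ratio tending to $1/\theta$ as $\varepsilon\to0$. Let $\theta\downarrow1/K$.

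For $m>1$, add the squares of the remaining coordinates to both objectives. ■

*Remark 2:* A gain with $\beta=0$, such as $g(q)=1/\log(e+q)$, has price one. It solves the problem exactly under every bounded drift, without any exchange of clock readings.

## IV. Distributed Optimization With Critical Gains

For a critical gain, the weights can change as fast as the state relaxes, and the state need not follow any weighted minimizer. We first bound the cost of (3) for arbitrary measurable weights. We then show that clocks can imitate such weights.

### A. An Upper Bound for Quadratic Objectives

*Proposition 1:* Suppose that the $f_i$ are quadratic and satisfy Assumption 1, and that $\nabla^2F$ has $d$ distinct eigenvalues. Every solution of (3) satisfies $\limsup F(x(\tau))\le\chi(K)^dF^*$.

*Proof:* Let $\lambda_1<\dots<\lambda_d$ be the nonzero eigenvalues of $AA^T$, with spectral projections $\Pi_k$. Put $y_k=\Pi_kr$ and $e_k=\eta\Pi_k\Delta r$. Then

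$$F=F^*+\sum_k\|y_k\|^2,\qquad \sum_k\|e_k\|^2\le\eta^2F.$$

By (5), $\dot y_k=-(K+1)\lambda_k(y_k+e_k)$, and so

$$\frac{\mathrm d}{\mathrm d\tau}\|y_k\|^2\le(K+1)\lambda_k\big(\|e_k\|^2-\|y_k\|^2\big).$$

Define

$$F_k=F^*+\sum_{l\le k}\|y_l\|^2,\qquad V_k=\sum_{l\ge k}\frac{\lambda_k}{\lambda_l}\|y_l\|^2 .$$

The ordering of the eigenvalues gives $\|y_k\|^2\le V_k\le F-F_{k-1}$. Therefore

$$\frac{\dot V_k}{(K+1)\lambda_k}\le\eta^2F-(F-F_{k-1})\le\eta^2F_{k-1}-(1-\eta^2)V_k .$$

It follows that $\limsup V_k\le\frac{\eta^2}{1-\eta^2}\limsup F_{k-1}$. Since $F_k\le F_{k-1}+V_k$, we obtain $\limsup F_k\le\chi(K)\limsup F_{k-1}$. As $F_0=F^*$ and $F_d=F$, the claim follows. ■

### B. An Upper Bound for General Convex Objectives

A general convex function has no spectral decomposition. The following lemma takes its place. It says that a sequence cannot keep approaching all of its earlier points for long. This differs from the self-contracted curves of [12], which approach their later points.

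*Lemma 3:* Let $p_0,\dots,p_N\in\mathbb R^m$ be distinct points such that

$$\|p_{k+1}-p_j\|\le\|p_k-p_j\|\qquad(0\le j<k<N). \tag{6}$$

Then $N<10m$.

*Proof:* Let $s_k=\|p_{k+1}-p_k\|$ and $\nu_k=(p_{k+1}-p_k)/s_k$. The signed distance to the bisector of $p_k$ and $p_{k+1}$ is

$$\alpha_k(z)=\Big\langle\nu_k,z-\frac{p_k+p_{k+1}}2\Big\rangle=\frac{\|z-p_k\|^2-\|z-p_{k+1}\|^2}{2s_k}.$$

Condition (6) says that $\alpha_k(p_j)\ge0$ for $j<k$. It also implies that all points after $p_j$ lie within distance $s_j$ of $p_j$.

The reflection $R_kz=z-2\alpha_k(z)\nu_k$ exchanges $p_k$ and $p_{k+1}$. For all $z$ and $c$,

$$\|R_kz-c\|^2=\|z-c\|^2+4\alpha_k(z)\alpha_k(c). \tag{7}$$

We first prove that, for $0\le j<N$,

$$\sum_{k>j}\alpha_k(p_j)^2\le s_j^2. \tag{8}$$

Set $z_N=p_j$ and $z_k=R_kz_{k+1}$ for $k=N-1,\dots,j+1$. Since $R_k$ is an isometry that sends $p_{k+1}$ to $p_k$,

$$\|z_k-p_k\|=\|p_j-p_N\|\qquad(j<k\le N). \tag{9}$$

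We claim that $\alpha_k(z_{k+1})\ge\alpha_k(p_j)$ for $j<k<N$, and argue by downward induction on $k$. Suppose that the claim holds for all $l>k$. Then $\alpha_l(z_{l+1})\ge0$ and $\alpha_l(p_k)\ge0$ for these $l$. Applying (7) repeatedly with $c=p_k$ gives

$$\|z_{k+1}-p_k\|\ge\|z_N-p_k\|=\|p_j-p_k\|.$$

By (9) and (6), $\|z_{k+1}-p_{k+1}\|\le\|p_j-p_{k+1}\|$. The last two inequalities prove the claim for $k$.

Now apply (7) with $c=p_j=z_N$. This gives

$$4\sum_{k>j}\alpha_k(p_j)^2\le4\sum_{k>j}\alpha_k(z_{k+1})\alpha_k(p_j)=\|z_{j+1}-p_j\|^2 .$$

By (9), $\|z_{j+1}-p_j\|\le\|p_j-p_N\|+s_j\le2s_j$. This proves (8).

For $k\ge j+2$, the number $s_j\langle\nu_j,\nu_k\rangle=\alpha_k(p_{j+1})-\alpha_k(p_j)$ is a difference of two nonnegative numbers. Its square is therefore at most the sum of their squares. Use (8) for $j$ and $j+1$, and bound the term $k=j+1$ by one. With $r_j=s_{j+1}/s_j$, we obtain

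$$\sum_{k>j}\langle\nu_j,\nu_k\rangle^2\le2+r_j^2\qquad(0\le j\le N-2).$$

Every step after the $j$th has length at most $2s_j$. Hence $r_j$, $r_{j+1}$ and $r_jr_{j+1}$ are all at most $2$, which implies $r_j^2+r_{j+1}^2\le5$. Pairing consecutive terms gives $\sum_jr_j^2\le\frac52(N-1)+\frac32$. Consequently

$$\sum_{j,k}\langle\nu_j,\nu_k\rangle^2\le N+9(N-1)+3<10N,$$

and Lemma 1(b) yields $N<10m$. ■

*Proposition 2:* Under Assumption 1, every solution of (3) with $K>1$ satisfies $\limsup F(x(\tau))\le K^{10m}F^*$.

*Proof:* By convexity and nonnegativity, every $z\in\mathbb R^m$ satisfies

$$\frac{\mathrm d}{\mathrm d\tau}\frac12\|x-z\|^2\le\sum_iw_i[f_i(z)-f_i(x)]\le KF(z)-F(x). \tag{10}$$

Fix $c>KF^*$ and a minimizer $p_0$ of $F$. By (10) with $z=p_0$, there is a time $\tau_0$ with $F(x(\tau_0))\le c$.

Let $N=10m$, and suppose that $F(x(\tau'))\ge K^{N-1}c$ for some $\tau'>\tau_0$. For $1\le k\le N$, let $\tau_k$ be the last time in $[\tau_0,\tau']$ at which $F(x)=K^{k-1}c$, and put $p_k=x(\tau_k)$. These times increase with $k$. The points $p_0,\dots,p_N$ are distinct, because their costs are.

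For $j<k$, we have $F(x)\ge K^{k-1}c\ge KF(p_j)$ on $[\tau_k,\tau']$. By (10), $\|x-p_j\|$ is nonincreasing on that interval. Thus (6) holds, contradicting Lemma 3.

Hence $F(x)<K^{10m-1}c$ after $\tau_0$. Let $c\downarrow KF^*$. ■

### C. From Weights to Clocks

*Lemma 4:* Let $g$ be critical. Suppose that the $f_i$ satisfy Assumption 1, that $F$ has a unique minimizer $x^*$, and that $F^*>0$. Let $\hat x$ solve (3) on $[0,S]$ with $\hat x(0)=x^*$ and piecewise constant weights $\hat w_i\in[1,\kappa]$. Then $\rho_{\rm c}\ge F(\hat x(S))/F^*$. If the $f_i$ are quadratic, the same bound holds for $\rho_{\rm q}$.

*Proof:* Run (1) on any connected graph with $q_i(0)=1$ and objectives $\varepsilon f_i$. This scaling does not change cost ratios. After the time $T$ of Lemma 2, alternate an idle phase and an active phase forever.

In an idle phase, all rates equal one. If it lasted forever, the ratios of the gains would tend to one, and Proposition 2 with $K\downarrow1$ would give $x\to x^*$. We can therefore end it at an arbitrarily late time, with $\|x-x^*\|\le\varepsilon$.

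In an active phase, use the time $\tau$ defined by $\mathrm d\tau=\varepsilon g(1+t)\,\mathrm dt/(n\kappa)$ and counted from the start of the phase. Set $\dot q_i=\kappa/\hat w_i(\tau)$ until $\tau=S$. This takes finite time, since $g$ is not integrable. The variables $u_i=q_i/(1+t)$ lie in $[1,\kappa]$ and satisfy

$$\frac{\mathrm du_i}{\mathrm d\tau}=\frac{n\kappa}{\varepsilon(1+t)g(1+t)}\Big(\frac\kappa{\hat w_i}-u_i\Big).$$

Since $g$ is critical, the coefficient is at least a constant times $1/\varepsilon$. As $\hat w_i$ has finitely many pieces, $\int_0^S|\kappa/u_i-\hat w_i|\,\mathrm d\tau=O(\varepsilon)$.

By (4), $\mathrm dx/\mathrm d\tau=-\sum_iw_i\nabla f_i(x)$ with $w_i=\kappa g(q_i)/g(1+t)$. By (2) with $\beta=1$, $|w_i-\kappa/u_i|\le\varepsilon$ if the phase starts late enough. Lemma 1(c) now gives

$$\|x-\hat x(S)\|\le\varepsilon+\sum_i\int_0^S|w_i-\hat w_i|\,\|\nabla f_i(\hat x)\|\,\mathrm d\tau=O(\varepsilon)$$

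at the end of every active phase. The constant does not depend on $\varepsilon$ or on the phase. Let $\varepsilon\to0$. ■

The next lemma gives the coordinates widely separated speeds. Each change of weights then moves the fast coordinates before the slow ones can respond.

*Lemma 5:* Let $g$ be critical, and let $\phi_i:\mathbb R^m\to[0,\infty)$ be convex. Suppose that $\Phi=\sum_i\phi_i$ is coercive and has a unique minimizer $z^0$, with $\Phi(z^0)>0$. For $k=1,\dots,m$, let $G_k=\sum_iw_i^k\phi_i$ with $w_i^k\in[1,\kappa]$, and suppose that $z^k$ is the unique minimizer of $G_k$ on

$$Z_k=\{z: z_l=z_l^{k-1}\text{ for all }l<k\}.$$

Then $\rho_{\rm c}\ge\Phi(z^m)/\Phi(z^0)$. If the $\phi_i$ are quadratic, the same bound holds for $\rho_{\rm q}$.

*Proof:* For $M>1$, obtain $\phi_i^M$ by convolving $\phi_i$ with a symmetric mollifier of radius $1/M$ and adding $\|z\|^2/M$. These functions are smooth and strongly convex, dominate $\phi_i$, and converge to $\phi_i$ locally uniformly as $M\to\infty$. They are quadratic if the $\phi_i$ are. Define $\Phi^M$ and $G_k^M$ accordingly.

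Take $f_i(s)=\phi_i^M(\Lambda s)$, where $\Lambda^2=\operatorname{diag}(M,M^2,\dots,M^m)$. Start (3) at the minimizer of $F$, and apply the weights $w^1,\dots,w^m$ in turn. In the variable $z=\Lambda x$, the starting point tends to $z^0$ as $M\to\infty$. We show by induction that stage $k$ can be ended at a point $y^M$ that tends to $z^k$.

After rescaling time by $M^k$, stage $k$ is the flow $\dot z_l=-M^{l-k}\partial_lG_k^M(z)$. Along it, $G_k^M$ decreases at the rate

$$P=\sum_lM^{l-k}(\partial_lG_k^M)^2 .$$

By induction, the initial value of $G_k^M$ is at most some $B$ independent of $M$, so $\int P\le B$. Hence $P\le B/\sqrt M$ at some time not exceeding $\sqrt M$. End the stage at that time.

For $l\ge k$, it follows that $\partial_lG_k^M(y^M)\to0$. For $l<k$, we have $\dot z_l^2\le P/M$, so by the Cauchy–Schwarz inequality $z_l$ moves by at most $(B/\sqrt M)^{1/2}$ during the stage. Also $\Phi(y^M)\le B$, so the points $y^M$ are bounded, and each of their limit points lies in $Z_k$.

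Let $z\in Z_k$, and obtain $\tilde z^M$ from $z$ by replacing its first $k-1$ coordinates by those of $y^M$. By convexity, $G_k^M(\tilde z^M)\ge G_k^M(y^M)-o(1)$. Thus every limit point of $y^M$ minimizes $G_k$ on $Z_k$, and so equals $z^k$.

Apply Lemma 4 for each $M$, and let $M\to\infty$. ■

### D. The Price for Critical Gains

In this subsection, $z^k$ is the vector whose first $k$ coordinates equal one and whose other coordinates vanish. The lower bounds are trivial for $\kappa=1$, so the constructions assume $\kappa>1$.

*Theorem 2:* Under Assumptions 1–3, if $g$ is critical, then $\rho_{\rm q}=\chi(\kappa)^m$.

*Proof:* The upper bound follows from Lemma 2 and Proposition 1, with $K\downarrow\kappa$.

For the lower bound, let $\eta=(\kappa-1)/(\kappa+1)$, and index $2^m$ agents by $\omega\in\{-1,1\}^m$. Let $\mathbb E$ denote expectation under the product measure $\pi(\omega)=\prod_j(1+\eta\omega_j)/2$. The variables

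$$L_0=1,\qquad L_k(\omega)=\prod_{j\le k}(1+\eta\omega_j)^{-1}$$

form a martingale, and $\mathbb EL_k^2=(1-\eta^2)^{-k}$. Define

$$\phi_\omega(z)=\pi(\omega)\Big(1+\sum_{l=1}^mz_l\,[L_l(\omega)-L_{l-1}(\omega)]\Big)^2,\qquad w_\omega^k=\frac{1+\eta\omega_k}{1-\eta}\in\{1,\kappa\}.$$

Martingale increments are centered and orthogonal, so $\Phi(z)=1+\sum_lz_l^2\,\mathbb E(L_l-L_{l-1})^2$. Thus $\Phi$ has the unique minimizer $z^0$, with value one, and each $G_k$ is strictly convex.

At $z^k$, the expression in parentheses equals $L_k$, and $(1+\eta\omega_k)L_k=L_{k-1}$. Hence

$$\partial_lG_k(z^k)=\frac2{1-\eta}\,\mathbb E\big[L_{k-1}(L_l-L_{l-1})\big]=0\qquad(l\ge k).$$

So $z^k$ is the unique minimizer of $G_k$ on $Z_k$. Lemma 5 gives $\rho_{\rm q}\ge\Phi(z^m)=\mathbb EL_m^2=\chi(\kappa)^m$. ■

*Theorem 3:* Under Assumptions 1–3, if $g$ is critical, then $\kappa^m\le\rho_{\rm c}\le\kappa^{10m}$. Two agents suffice for the lower bound.

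*Proof:* The upper bound follows from Lemma 2 and Proposition 2, with $K\downarrow\kappa$.

For the lower bound, put $z_0=1$, $z_{m+1}=0$ and $b_l(z)=z_l-z_{l+1}$ for $0\le l\le m$. These are the barycentric coordinates of $z$ with respect to $z^0,\dots,z^m$, and they sum to one. For $1<\theta<\kappa$, let

$$\phi_1=\sum_{l\text{ odd}}\theta^l|b_l|,\qquad \phi_2=\sum_{l\text{ even}}\theta^l|b_l| .$$

Then $\Phi$ is coercive and has the unique minimizer $z^0$, with value one.

In stage $k$, give weight $1$ to the agent whose objective contains $b_k$, and weight $\kappa$ to the other agent. On $Z_k$, the coordinates $b_0,\dots,b_{k-2}$ vanish. In $G_k$, the coefficient of $|b_{k-1}|$ is $\kappa\theta^{k-1}$, that of $|b_k|$ is $\theta^k$, and all later coefficients are at least $\theta^{k+1}$. The coefficient $\theta^k$ is strictly the smallest, so $z^k$ is the unique minimizer on $Z_k$.

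Lemma 5 gives $\rho_{\rm c}\ge\Phi(z^m)=\theta^m$. Let $\theta\uparrow\kappa$. ■

*Remark 3:* For $m=1$, the price is exactly $\kappa$. Indeed, for $c>KF^*$, inequality (10) with a minimizer as $z$ shows that the state enters the interval $\{F\le c\}$ and cannot leave it.

Theorem 2 and Remark 3 suggest that $\rho_{\rm c}=\kappa^m$. For $m\ge2$ and large $\kappa$, this is false.

*Theorem 4:* Let $N_m=2m$ for even $m$, and $N_m=2m-1$ for odd $m$. There is $c_m>0$, depending only on $m$, such that under Assumptions 1–3 every critical gain satisfies $\rho_{\rm c}\ge c_m\kappa^{N_m}$.

*Proof:* Let $\gamma:[0,N]\to\mathbb R^m$ be continuous, with $\gamma(0)=0$, and of class $C^1$ on each stage $[\ell-1,\ell]$. Let $H_\ell$ be the convex hull of $\gamma([0,\ell])$, and let $y=\gamma(N)$. Call $\gamma$ an *$N$-stage curve* if the following two conditions hold.

(i) $\langle\dot\gamma(t),z-\gamma(t)\rangle>0$ for all $\ell\ge2$, $t\in[\ell-1,\ell]$ and $z\in H_{\ell-2}$.

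(ii) Some vector $u$ satisfies $\langle u,z-y\rangle\ge0$ for $z\in H_N$, with strict inequality for $z\in H_{N-1}$.

*Step 1: There is an $N_m$-stage curve in $\mathbb R^m$.* A segment is a 1-stage curve in $\mathbb R$. In $\mathbb R^2$, take the following four stages, with $\varepsilon>0$ small.

1. Follow the segment from $0$ to $(1,0)$.
2. Follow the spiral $e^{-\varepsilon\varphi}(\cos\varphi,\sin\varphi)$ for $0\le\varphi\le\pi/2$. It strictly approaches $0$.
3. Continue counterclockwise on a spiral $(1,0)+R(\varphi)(\cos\varphi,\sin\varphi)$, with $R'=-\varepsilon R$, until $\varphi=\pi$. Here $R$ is close to $\sqrt2$, and the stage ends at $(b,0)$ with $b$ close to $1-\sqrt2$. For $z=(1-c,0)\in H_1$, the inner product in (i) is a positive multiple of $c\sin\varphi+\varepsilon(R+c\cos\varphi)>0$.
4. Follow a short segment in the direction $(10,-1)$. Condition (i) holds because $H_2\subset[0,1]^2$ and $-10b-1>0$.

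Condition (ii) holds with $u=(0,1)$.

Stage counts add under products of spaces. Given curves $\gamma$ and $\tilde\gamma$, with $N$ and $\tilde N$ stages, continue $(\gamma,0)$ by

$$t\mapsto\big(y+\varepsilon^{3/2}tu,\ \varepsilon\tilde\gamma(t)\big),\qquad 0\le t\le\tilde N.$$

For an old point $(z,0)$, the inner product in (i) is

$$\varepsilon^{3/2}\langle u,z-y\rangle+\varepsilon^2\langle\dot{\tilde\gamma}(t),-\tilde\gamma(t)\rangle+O(\varepsilon^3).$$

In the first new stage we have $z\in H_{N-1}$, so the first term is positive and dominates for small $\varepsilon$. In later stages the first term is nonnegative, and the second is positive by (i) for $\tilde\gamma$. For a new point, the inner product is $\varepsilon^2$ times the corresponding one for $\tilde\gamma$, up to $O(\varepsilon^3)$. So (i) holds for small $\varepsilon$. Condition (ii) holds with $(0,\tilde u)$, where $\tilde u$ is the vector given by (ii) for $\tilde\gamma$. Combining planes, and one line if $m$ is odd, completes this step.

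*Step 2: An $N$-stage curve gives $\rho_{\rm c}\ge c\kappa^N$.* Inscribe in $\gamma$ a polygon $a_0=0,a_1,\dots,a_J=y$ whose vertices include the ends of the stages. Let $\ell(j)$ be the stage of the edge $[a_{j-1},a_j]$, and put

$$h_j(s)=\langle a_j-a_{j-1},\,a_j-s\rangle_+ .$$

By (i), if the polygon is fine enough, $h_j$ vanishes near $H_{\ell(j)-2}$ whenever $\ell(j)\ge2$. By (ii), for small $c_0>0$, the function $h_{J+1}(s)=(c_0-\langle u,s-y\rangle)_+$ vanishes near $H_{N-1}$. Set $\ell(J+1)=N+1$. Let $r>0$ be such that all these functions vanish within distance $r$ of the indicated sets.

For constants $C,\delta>0$ chosen below, let $\kappa\ge1/\delta$ and $\mu=\delta\kappa$. Define

$$f_0=1+C\|s\|^2,\qquad f_j=\mu^{\ell(j)-1}h_j^2+\|s\|^2/\kappa\quad(1\le j\le J+1).$$

These functions satisfy Assumption 1, and $F$ has a unique minimizer $x^*$. The value $B=F(0)$ depends only on the polygon. We have $1\le F^*\le B$ and $\|x^*\|^2\le B/C$.

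Start (3) at $x^*$. For $j=1,\dots,J$ in turn, give weight $\kappa$ to $f_j$ and weight one to the other objectives, and rescale time by $\kappa\mu^{\ell(j)-1}$. Within distance $r$ of $H_{\ell(j)}$, all $h_i$ with $\ell(i)\ge\ell(j)+2$ vanish. There the flow is

$$\dot x=-\nabla h_j^2(x)+e,\qquad\|e\|\le C'\delta,$$

where $C'$ depends only on $C$, $r$ and the curve and functions $h_i$ fixed above. For $e=0$, the solution starting at $a_{j-1}$ runs along the edge and converges to $a_j$.

Choose $\xi>0$ such that $(2J+1)\xi<r$ and $h_{J+1}\ge c_0/2$ within distance $(2J+1)\xi$ of $y$. Choose $C$ such that $\|x^*\|\le\xi$. Choose a duration $S$ after which each unperturbed solution is within $\xi$ of its limit. Finally, choose $\delta$ with $C'\delta S\le\xi$. None of these choices depends on $\kappa$.

Run each of the $J$ phases for time $S$. By Lemma 1(c) and induction, the state stays within $(2j+1)\xi$ of the $j$th edge during phase $j$, and ends that phase within this distance of $a_j$. The final cost is therefore at least $\mu^Nc_0^2/4$. Lemma 4 gives

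$$\rho_{\rm c}\ge\frac{c_0^2\delta^N}{4B}\,\kappa^N\qquad(\kappa\ge1/\delta).$$

For smaller $\kappa$, use $\rho_{\rm c}\ge1$ and decrease the constant. ■

*Remark 4:* The lower bounds for critical gains use adversarial clocks and badly conditioned objectives, and Theorem 2 uses $2^m$ agents. They describe the worst case and say nothing about typical drift.

*Remark 5:* In asynchronous stochastic approximation [6], the clock also triggers the updates. The effective gain is then $\dot q_ig(q_i)$, and $g(q)=1/q$ cancels a constant skew. In (1), as in [1], the agents move in real time and the clock only sets the gain. Theorems 1–4 concern this model. Propositions 1 and 2 apply to any mechanism that produces weights of bounded ratio.

## V. Examples

The following values come from the theorems and involve no simulation. Take $\kappa=2$, which is the range $[\pi/4,\pi/2]$ of the clock law in [1].

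| $g(q)$ | $\rho_{\rm q}$ | $\rho_{\rm c}$ |
|---|---|---|
| $1/\log(e+q)$ | $1$ | $1$ |
| $q^{-1/2}$ | $\approx1.030$ | $\sqrt2$ |
| $(\log(e+q))/q$ | $9/8$ | $2$ |
| $1/q$ | $(9/8)^m$ | between $2^m$ and $2^{10m}$ |

With the gain of [1], a twofold drift thus raises the limiting cost of a least-squares problem by at most about three percent, in any dimension. With the gain $1/q$ and $m=50$, the worst-case factor is about $361$. A single logarithm in the gain separates that value from $9/8$.

## VI. Conclusion

This paper examined what remains of the guarantee of [1] when the clock rates are bounded but do not agree. Finite-time consensus always survives. For subcritical gains, the worst-case cost is exactly that of a fixed reweighting, and gains with $\beta=0$ lose nothing. For critical gains, the price is the $m$th power of the Kantorovich constant on quadratic objectives. On general convex objectives, it lies between $\kappa^m$ and $\kappa^{10m}$, regardless of the network and the conditioning. We have not determined its exact growth exponent in $\kappa$ for $m\ge2$; Theorems 3 and 4 place it between $2m-1$ and $10m$.

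## References

[1] P. Lin, W. Ren, and J. A. Farrell, "Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set," *IEEE Trans. Autom. Control*, vol. 62, no. 5, 2017.

[2] P. Lin, W. Ren, C. Yang, and W. Gui, "Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes," arXiv:1703.08898, 2017.

[3] A. Nedić, A. Olshevsky, W. Shi, and C. A. Uribe, "Geometrically convergent distributed optimization with uncoordinated step-sizes," in *Proc. Amer. Control Conf.*, 2017.

[4] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Adv. Neural Inf. Process. Syst.*, 2020.

[5] L. Su and N. H. Vaidya, "Byzantine-resilient multiagent optimization," *IEEE Trans. Autom. Control*, vol. 66, no. 5, 2021.

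[6] V. S. Borkar, "Asynchronous stochastic approximations," *SIAM J. Control Optim.*, vol. 36, no. 3, 1998.

[7] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. Int. Conf. Mach. Learn.*, 2013.

[8] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[9] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, "A minimax analysis of the last iterate of the subgradient method in finite dimension," arXiv:2607.15980, 2026.

[10] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[11] A. F. Filippov, *Differential Equations With Discontinuous Righthand Sides*. Kluwer, 1988.

[12] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, no. 2, 2015.
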